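# The Cost of Imposing the Mixup Constraint on Lipschitz Models by Kernel Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-convoluted models (KCM) were introduced by Kim et al. (2021) to build into a function class the constraint that Mixup only encourages, namely linearity between data points. They suggest that a data-dependent kernel can impose this constraint, but analyze only data-independent kernels. We determine the cost of their suggestion when the original class consists of all 1-Lipschitz functions. The cost is the radius of the kernel, the approximation error behind the $O(h)$ term of their risk bounds. First, for every input distribution with a finite mean, the smallest average deviation from linearity attainable with radius $b$ is $\mathbb E\min\{\|x-x'\|^2/b,\|x-x'\|\}$, up to universal constants. It is attained by a sum of Mixup samples, and signed kernels do no better. For data in the unit ball of $\mathbb R^d$, deviation $\varepsilon$ thus costs radius $O(1/\varepsilon)$, whereas Gaussian kernels of any covariance can need radius of order $\sqrt{d/\log d}$ for small constant $\varepsilon$. If the constraint is required pair by pair, Gaussian kernels are instead optimal up to a constant. Second, we prove two limitations of nonnegative kernels. For data with finite variance, a kernel that imposes the constraint makes every model nearly affine on the data. For the $n$ standard basis vectors and small $\varepsilon\ge n^{-1/4}$, the least number of atoms of such a kernel is $n^{\Theta(1/\varepsilon^2)}$.

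## 1 Introduction

Data augmentation can be read as a soft constraint on a model. Training on rotated images asks for rotation invariance, and training with Mixup (Zhang et al. 2018) asks for

$$f\big((1-\lambda)x_i+\lambda x_j\big)\approx(1-\lambda)f(x_i)+\lambda f(x_j).\tag{1}$$

Invariance can also be built into an architecture. Kim et al. (2021) sought the analogue for Mixup and proposed to replace each function $f$ by its convolution $f^K=K*f$ with a kernel.

Their paper remarks that a suitable data-dependent kernel would make (1) explicit, but it does not construct one. Its theorems concern data-independent product kernels with bandwidth $h$, and bound the excess risk by an estimation error plus an $O(h)$ term for the difference between $f^K$ and $f$. This leaves open whether any kernel achieves (1) with a small approximation error, and how much is gained by adapting it to the data.

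In this paper, we answer both questions for the class of 1-Lipschitz functions. We allow every kernel in the definition of a KCM, that is, convolution with an arbitrary measure. A kernel has a *radius*, the largest possible value of $|f^K-f|$. It also has a *Mixup defect*, the largest violation of (1) in the convoluted class, averaged over pairs of data points.

In the first part, we find the optimal trade-off between radius and defect. The optimal kernel is the law of a centered sum of independent Mixup samples. A point on a Mixup segment is then one more summand among many, and it has little influence on the gradient of $f^K$. The argument does not involve the dimension. Table 1 compares this kernel with the alternatives.

| Kernels | Constraint required | Least radius | Result |
|---|---|---|---|
| Data-independent, or product with a common factor | on average | $\Theta(\sqrt d/\varepsilon)$ | Corollary 1 |
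| Arbitrary, data-dependent | for every pair | $\Theta(\sqrt d/\varepsilon)$ | Corollary 1 |
| Gaussian, data-dependent | on average | $\Theta(\sqrt{d/\log d})$ | Theorem 3 |
| Arbitrary, data-dependent | on average | $\Theta(1/\varepsilon)$ | Theorems 1, 2 |

*Table 1: The radius needed for defect $\varepsilon$, in the worst case over data in the unit ball of $\mathbb R^d$, $d\ge4$. Here $\varepsilon$ is below a universal constant. The third row also assumes $\varepsilon\ge4d^{-1/8}$.*

In the second part, we show that the loss in risk is real and does not come from a loose upper bound. We also determine how many atoms a discrete kernel needs. Our contributions are the following.

- We construct a data-dependent kernel that imposes (1) on average at a dimension-free cost (Theorem 1). After a truncation it is optimal up to a universal constant, for every distribution with a finite mean and every radius, even among signed kernels (Theorem 2).
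- We locate the radius at which Gaussian kernels start to work on average (Theorem 3). For individual pairs, we show that every signed kernel is matched up to a constant by one Gaussian kernel of no larger radius (Theorem 4).
- For nonnegative kernels, we show that a small defect reduces the whole class to affine predictors, with an error that depends only on the defect and the variance of the data (Theorem 5). We also find the worst-case number of atoms, up to a constant in the exponent, for small $\varepsilon\ge n^{-1/4}$ (Theorem 6).

Section 2 reviews earlier work, Sections 3 and 4 contain the two parts, and Section 5 concludes. Proofs are in the Supplementary material.

## 2 Related works and preliminaries

Besides Kim et al. (2021), the closest work is data interpolating prediction (Shimada et al. 2019). It places mixing inside the hypothesis class by averaging a network over mixtures of the input with one training point, and bounds the resulting Rademacher complexity. Pang, Xu, and Zhu (2020) use a similar average at test time. Neither quantifies how well the averaged class satisfies (1). Guo, Mao, and Zhang (2019) and Chidambaram et al. (2022) show that Mixup training can fail when mixed points collide with data points. The failure in Section 4.1 occurs even when (1) is exactly compatible with the labels.

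Convolution of Lipschitz functions is known in optimization as randomized smoothing. Duchi, Bartlett, and Wainwright (2012) show that standard kernels of radius $b$ give an $O(\sqrt d/b)$-Lipschitz gradient, and that this is sharp for those kernels. Kornowski and Shamir (2021) show that $\sqrt d$ is necessary, up to logarithms, for a broad class of query-efficient smoothers. The nonlinear regularization of Lasry and Lions (1986) avoids this factor, but it is not a convolution. Hytönen and Naor (2019) use the heat kernel to obtain affine approximations at dimension-dependent scales.

These works do not adapt the smoothing to a data set, and our Corollary 1 is a finite-difference form of the known $\sqrt d$ barrier. Theorem 1 shows that adaptation removes the barrier on average over pairs. Theorem 4 replaces the worst-direction bound by a comparison that holds for every kernel and every direction. It is similar in spirit to the optimality of Gaussian noise for private unbiased mean estimation (Nikolov and Tang 2024).

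We use three classical tools. The variance inequality behind Theorem 1 is Hájek's (1968) projection; see also Efron and Stein (1981) and Dembo, Kagan, and Shepp (2001). Theorem 4 uses Kantorovich–Rubinstein duality (Villani 2009). The test function in Theorem 6 is modeled on Hamilton's (1993) estimate that $\sqrt{-\log p}$ is Lipschitz at positive times when $0<p\le1$ solves the heat equation.

## 3 Data-dependent kernels and their Mixup defect

### 3.1 Problem setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $e_1,\dots,e_d$ for the standard basis. Let $\mathcal F$ be the class of 1-Lipschitz functions $\mathbb R^d\to\mathbb R$, and let $\mathcal A$ be its subclass of affine functions. The class $\mathcal F$ contains every ReLU network whose spectral norms have product at most one. Other Lipschitz constants follow by scaling.

A *signed kernel* is a finite signed Borel measure $K$ on $\mathbb R^d$ with total mass one and $\int\|u\|\,d|K|(u)<\infty$. Higher-order kernels are examples. A *kernel* is a nonnegative signed kernel. Following Kim et al. (2021), put

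$$f^K(x)=\int f(x-u)\,dK(u),\qquad \mathcal F^K=\{f^K: f\in\mathcal F\}.$$

The *radius* of $K$ is

$$b(K)=\sup_{f\in\mathcal F}\|f^K-f\|_\infty .$$

For a kernel, $b(K)=\int\|u\|\,dK(u)$, as the choice $f=\|\cdot\|$ shows. For the product kernels of Kim et al., $b(K)\le hc_K^1$ in their notation. Convolution changes the risk under an $L_\phi$-Lipschitz loss by at most $L_\phi b(K)$, which accounts for their $O(h)$ term.

To measure violations of (1), let

$$J_\lambda(g;x,x')=(1-\lambda)g(x)+\lambda g(x')-g\big((1-\lambda)x+\lambda x'\big),$$

$$D(g;x,x')=\max_{0\le\lambda\le1}|J_\lambda(g;x,x')|.$$

Let $P$ be a distribution on $\mathbb R^d$. It may be the empirical distribution of the training inputs, in which case a kernel chosen according to $P$ is data-dependent. Inside expectations, $x$ and $x'$ are independent with law $P$. When they exist, we write $\mu=\mathbb Ex$ and $\sigma^2=\mathbb E\|x-\mu\|^2$.

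**Definition 1 (Mixup defect).** The average defect of $K$, and its defect along a vector $v$, are

$$\Delta(P,K)=\sup_{f\in\mathcal F}\mathbb E\,D(f^K;x,x'),\qquad \Delta_v(K)=\sup_{f\in\mathcal F}D(f^K;0,v).$$

The supremum over $f$ expresses that the constraint holds by construction, whatever training does. Since $\mathcal F$ is translation invariant, $\Delta_v(K)$ is the worst violation on any fixed pair with $x'-x=v$.

### 3.2 Mixup-sum kernels

A *Mixup sample* is $\xi=(1-T)x+Tx'$, where $T$ is uniform on $[0,1]$ and independent of $(x,x')$.

**Definition 2 (Mixup-sum kernel).** For an integer $M\ge0$, let $K_M$ be the law of $\sum_{l=1}^M(\mu-\xi_l)$, where $\xi_1,\dots,\xi_M$ are independent Mixup samples.

**Theorem 1 (Explicit Mixup constraint).** *If $P$ has finite variance $\sigma^2$, then*

$$b(K_M)\le\sigma\sqrt{\frac{2M}3},\qquad \Delta(P,K_M)\le\sigma\sqrt{\frac2{M+1}}.$$

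*Moreover, $\inf_{\ell\in\mathcal A}\mathbb E|f^{K_M}(x)-\ell(x)|\le\sigma\sqrt{2/(M+1)}$ for every $f\in\mathcal F$.*

For $\sigma,b>0$, the choice $M=\lfloor3b^2/(2\sigma^2)\rfloor$ gives

$$b(K_M)\le b,\qquad\Delta(P,K_M)\le\frac2{\sqrt3}\,\frac{\sigma^2}{b}.\tag{2}$$

Neither $d$ nor the sample size appears. If a symmetric density is wanted, convolve $K_M$ with its reflection and with a narrow Gaussian. This at most doubles the radius, up to an arbitrarily small amount. It does not increase the defect, because $f^{K*K'}=(f^{K'})^K$.

### 3.3 The optimal trade-off between radius and defect

For $b>0$, let $\omega_b(t)=\min\{t^2/b,t\}$ and $\Omega_b(P)=\mathbb E\,\omega_b(\|x-x'\|)$.

**Theorem 2 (Optimal defect).** *There is a universal constant $c>0$ such that the following hold for every $d$, every $P$ with a finite mean, and every $b>0$.*

1. *Some kernel $K$ with $b(K)\le b$ has $\Delta(P,K)\le2\,\Omega_b(P)$.*
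2. *Every signed kernel $K$ with $b(K)\le b$ has $\Delta(P,K)\ge c\,\Omega_b(P)$.*

Without any convolution, the defect is at most $\frac12\mathbb E\|x-x'\|$. Theorem 2 therefore says that no kernel gains more than a constant factor until its radius exceeds the typical distance between data points. In particular, for a fixed $P$ that is not a point mass, the $O(h)$ term and the defect cannot both tend to zero.

For bounded data, the lower bound matching (2) needs only a shallow network. It also holds at each interpolation weight separately.

**Proposition 1.** *Let $P$ be supported in the ball of radius $B_x>0$ about the origin. Let $\mathcal N$ be the class of one-hidden-layer ReLU networks of any width, with intercepts, whose two weight matrices have spectral norm at most one. For every signed kernel $K$ and $\lambda\in[0,1]$,*

$$\sup_{f\in\mathcal N}\mathbb E\,J_\lambda(f^K;x,x')\ge\frac{\lambda(1-\lambda)\,\sigma^2}{16\max\{24\,b(K),B_x\}}.$$

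Every $f\in\mathcal F$ already satisfies $|J_\lambda|\le2\lambda(1-\lambda)\|x-x'\|$. So a vanishing weight $\lambda_n$, as in the risk analysis of Kim et al., shrinks the lower bound and the trivial upper bound by the same factor.

### 3.4 Comparison with Gaussian kernels

A natural way to adapt the kernel is to keep it Gaussian and tune its covariance. We allow any mean and any covariance, including singular ones.

**Theorem 3 (Gaussian kernels on average).** *Let $d\ge4$.*

1. *If $P$ is uniform on $\{e_1,\dots,e_d\}$, then every Gaussian kernel with $b(K)\le\frac1{21}\sqrt{d/\log(2d)}$ has $\Delta(P,K)\ge1/32$.*
2. *For every $P$ on the unit ball of $\mathbb R^d$, some Gaussian kernel with $b(K)\le3\sqrt{d/\log d}$ has $\Delta(P,K)\le4d^{-1/8}$.*

On the data of part 1, a Mixup-sum kernel of radius at most 37 has defect below $1/32$ in every dimension, by (2). This advantage disappears when each pair is tested separately.

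**Theorem 4 (Gaussian kernels pair by pair).** *There is a universal constant $C$ such that, for every signed kernel $K$ on $\mathbb R^d$, there is a centered Gaussian kernel $\Gamma$ with*

$$b(\Gamma)\le b(K)\qquad\text{and}\qquad\Delta_v(\Gamma)\le C\,\Delta_v(K)\quad\text{for all }v\in\mathbb R^d.$$

Hence, on every data set and for every bound on the radius, Gaussian kernels minimize the defect of the worst pair up to the factor $C$. The proof also gives the worst case over data sets.

**Corollary 1.** *Let $b>0$. For every signed kernel with $b(K)\le b$, there is an index $i$ such that*

$$\Delta_v(K)\ge\tfrac1{1152}\min\{1,\sqrt d/b\}\quad\text{whenever }e_i^Tv=1.$$

*The Gaussian kernel $N(0,b^2I/d)$ has radius at most $b$ and satisfies $\Delta_v\le\min\{1,\sqrt d/b\}$ whenever $\|v\|\le2$.*

Taking $v=e_i-e_j$ gives the second row of Table 1. Taking $P$ uniform on $\{0,e_i\}$, for which $\Delta(P,K)=\frac12\Delta_{e_i}(K)$, gives the first row. The product kernels of Kim et al. are invariant under permutations of coordinates, so for them we may take $i=1$. The first row therefore applies even if their univariate factor and bandwidth are tuned to the data.

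## 4 Kernel-convoluted models under the Mixup constraint

### 4.1 A lower bound on the excess risk

A large radius weakens the risk bound, but it need not harm the class. For example, a pure translation leaves $\mathcal F$ unchanged. We now show that a small defect does harm it.

Let $(x,y)\in\mathbb R^d\times\{-1,1\}$ have input marginal $P$. For an $L_\phi$-Lipschitz loss $\phi$, write $R_\phi(g)=\mathbb E\,\phi(yg(x))$.

**Theorem 5 (Collapse to affine models).** *Let $P$ have finite variance $\sigma^2$ and let $K$ be a kernel. For every $f\in\mathcal F$,*

$$\inf_{\ell\in\mathcal A}\mathbb E\,|f^K(x)-\ell(x)|\le4\sigma^{2/3}\Delta(P,K)^{1/3}.$$

*Consequently,*

$$\inf_{g\in\mathcal F^K}R_\phi(g)\ge\inf_{\ell\in\mathcal A}R_\phi(\ell)-4L_\phi\,\sigma^{2/3}\Delta(P,K)^{1/3}.$$

The bound is dimension-free. It applies to every estimator with values in $\mathcal F^K$, trained with or without Mixup. The next example shows that the collapse comes from imposing (1) by convolution, since (1) alone does not cause it.

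**Example 1.** Let $a_1,a_2,a_3\in\mathbb R^2$ have norm 3 and sum zero. Take the uniform distribution on six points of $\mathbb R^4$: the points $(a_i,0)$ with label $1$ and the points $(0,a_i)$ with label $-1$. Then $\sigma=3$. The function $\gamma(p)=\max_i(-\frac29a_i^Tp)$ is positively homogeneous and $\frac23$-Lipschitz, and it equals one on the edges of the triangle $a_1a_2a_3$. Thus the ReLU network

$$f^*(p,q)=\gamma(p)-\gamma(q)$$

belongs to $\mathcal F$, fits all labels, and satisfies (1) exactly for every pair.

Under the ramp loss $\phi(t)=\min\{1,\max\{0,1-t\}\}$, we have $R_\phi(f^*)=0$. The six margins of an affine function sum to zero, so its risk is at least $1/6$. By Theorem 5, for every kernel $K$ and every $g\in\mathcal F^K$,

$$R_\phi(g)-R_\phi(f^*)\ge\tfrac16-9\,\Delta(P,K)^{1/3}.$$

### 4.2 Algorithm

To sample from $K_M$, draw $M$ Mixup samples and subtract their sum from $M\mu$. This step can replace the Gaussian draw in the algorithm of Kim et al., which then evaluates

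$$\hat f^K(x)=\frac1N\sum_{k=1}^Nf(x-u_k).$$

For a kernel $K$ and an $f\in\mathcal F$ fixed before the independent draws,

$$\mathbb E\,D(\hat f^K;x,x')\le\Delta(P,K)+\sigma\sqrt{2/N},\tag{3}$$

where the expectation includes the draws. Thus $O(\sigma^2/\varepsilon^2)$ draws add at most $\varepsilon$ for any one model.

Once the draws are fixed, $\hat f^K$ is itself a KCM whose kernel has at most $N$ atoms. Many more atoms are needed to constrain this whole class, however they are placed and weighted.

**Theorem 6 (Number of atoms).** *Let $n\ge2$. There are universal constants $c,C>0$ such that the following hold.*

1. *Let $P$ be uniform on $\{e_1,\dots,e_n\}\subset\mathbb R^n$. Every kernel with $N$ atoms, of any radius, satisfies*
$$\Delta(P,K)\ge\frac1{8\sqrt{2+16\log N/\log n}}-9n^{-1/4}.$$
*In particular, if $n^{-1/4}\le\varepsilon\le1/160$ and $\Delta(P,K)\le\varepsilon$, then $N\ge n^{c/\varepsilon^2}$.*
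2. *Let $P$ be the empirical distribution of any $n$ points in the unit ball, and let $n^{-1/4}\le\varepsilon\le1$. Some kernel with at most $n^{C/\varepsilon^2}$ atoms has $b(K)\le3/\varepsilon$ and $\Delta(P,K)\le\varepsilon$.*

## 5 Discussion and conclusions

The suggestion of Kim et al. (2021) holds in a quantitative form. A data-dependent kernel can impose the Mixup constraint on all Lipschitz models, on average over pairs, and in the worst case it saves a factor of order $\sqrt d$ in radius over their product kernels. Theorem 2 shows that only constant factors remain to be gained. Theorem 5 shows that a nonnegative kernel that fully imposes the constraint gives up nonlinear prediction. This supports their practice of combining a narrow kernel with Mixup training.

The upper bounds apply to every subclass of $\mathcal F$. Apart from Proposition 1, the lower bounds use the defect of the full class $\mathcal F$, and a fixed architecture may be cheaper to constrain. Averaging rules that vary with the input are not convolutions and are not covered. We have not optimized constants, and we do not know whether the exponent $1/3$ in Theorem 5 is sharp.

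## Supplementary material

### A Elementary facts

Write $v=x'-x$ and $x_t=x+tv$.

- **(F1)** If $g\in\mathcal F$, then $D(g;x,x')\le\|v\|/2$.
- **(F2)** $D$ is a seminorm in $g$, vanishes on affine functions, and is at most $2\|g\|_\infty$.
- **(F3)** Let $g\in C^1$, $a\in\mathbb R^d$ and $\varphi(w)=g(w)-a^Tw$. Both $D(g;x,x')$ and $|\varphi(x')-\varphi(x)|$ are at most $\|v\|\int_0^1\|\nabla g(x_t)-a\|\,dt$.
- **(F4)** If $g\in C^2$, then $J_\lambda(g;x,x')=\frac12\lambda(1-\lambda)\,v^T\nabla^2g(x_t)v$ for some $t\in[0,1]$.

Facts (F1)–(F3) follow from the identity $J_\lambda=(1-\lambda)(\varphi(x)-\varphi(x_\lambda))+\lambda(\varphi(x')-\varphi(x_\lambda))$. Fact (F4) is the error formula for linear interpolation.

Convolution with a kernel maps $\mathcal F$ into itself. Every $f\in\mathcal F$ is a uniform limit of smooth members of $\mathcal F$ with bounded Hessians. By (F2), it suffices to prove upper bounds for such $f$. For these we have one more fact.

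- **(F5)** If $K=N(0,\Sigma)$ and $H=\nabla^2f^K(w)$, then $\|H\Sigma^{1/2}\|_F\le1$.

Indeed, for $Z\sim N(0,I)$, integration by parts gives $H\Sigma^{1/2}=\mathbb E[\nabla f(w+\Sigma^{1/2}Z)Z^T]$. The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality bounds the squared Frobenius norm by $\mathbb E\|\nabla f\|^2\le1$.

### B Proof of Theorem 1

We have $\mathbb E\xi=\mu$ and $\mathbb E\|\xi-\mu\|^2=\mathbb E[(1-T)^2+T^2]\,\sigma^2=\frac23\sigma^2$. Independence and Jensen's inequality give the bound on $b(K_M)$.

Let $g=f^{K_M}$. Take one more independent Mixup sample $\xi_0$ and put

$$G=\nabla f(\xi_0+\xi_1+\dots+\xi_M-M\mu),\qquad a=\mathbb EG.$$

Then $\|G\|\le1$ and $\|a\|\le1$. Since $G$ is symmetric in the $M+1$ samples, $\mathbb E[G\mid\xi_l]=\nabla g(\xi_l)$ for each $l$. The vectors $V_l=\nabla g(\xi_l)-a$ are independent, identically distributed and centered, and $\mathbb E[(G-a)^TV_l]=\mathbb E\|V_l\|^2$. Therefore

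$$0\le\mathbb E\Big\|G-a-\sum_{l=0}^MV_l\Big\|^2=\mathbb E\|G-a\|^2-(M+1)\,\mathbb E\|V_0\|^2.$$

Hence $\mathbb E\|\nabla g(\xi)-a\|^2\le1/(M+1)$. As $\mathbb E\|x-x'\|^2=2\sigma^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big[\|x-x'\|\int_0^1\|\nabla g(x_t)-a\|\,dt\Big]\le\sigma\sqrt{\frac2{M+1}}.$$

By (F3), this bounds $\mathbb E\,D(g;x,x')$. It also bounds $\mathbb E|\varphi(x)-\varphi(x')|$, which is at least $\mathbb E|\varphi(x)-\mathbb E\varphi(x)|$. The last assertion follows with $\ell(w)=a^Tw+\mathbb E\varphi(x)$. ∎

### C Proofs of Theorem 2 and Proposition 1

**Lemma 1.** *Let $K$ be a signed kernel, let $r>0$ satisfy $r\ge24\,b(K)$, and put $f(w)=\sqrt{r^2+\|w-z\|^2}$. If $x$ and $x'$ lie within distance $r$ of $z$, then*

$$J_\lambda(f^K;x,x')\ge\frac{\lambda(1-\lambda)\|x-x'\|^2}{12r}.$$

*Proof.* Assume $z=0$. For a unit vector $e$, let

$$q(w)=e^T\nabla^2f(w)e=\frac1f-\frac{(e^Tw)^2}{f^3}.$$

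For $\|w\|\le r$, we have $q(w)\ge r^2/f^3\ge1/(3r)$. Everywhere,

$$\nabla q=\Big(\frac{3(e^Tw)^2}{f^2}-1\Big)\frac w{f^3}-\frac{2(e^Tw)e}{f^3},\qquad\text{so}\quad\|\nabla q\|\le\frac4{r^2}.$$

By the definition of the radius, $|q^K-q|\le4b(K)/r^2\le1/(6r)$. Thus $e^T\nabla^2f^Ke=q^K\ge1/(6r)$ on the ball of radius $r$. Now apply (F4). ∎

**Proof of Theorem 2, part 1.** Choose $z$ with $\mathbb E\,\omega_b(\|x-z\|)\le\Omega_b(P)$. Split this expectation into the part $\Omega'$ from $\|x-z\|\le b$ and the remaining part $\Omega''$.

Let $\bar x=x$ if $\|x-z\|\le b$, and $\bar x=z$ otherwise. The variance of $\bar x$ is at most $b\,\Omega'$. Let $K$ be the kernel in (2) for the law of $\bar x$, or the point mass at zero if that variance vanishes. Pairs with both points within distance $b$ of $z$ contribute at most $2\Omega'$ to $\mathbb E\,D(f^K;x,x')$.

For any other pair, (F1) gives $D\le\max\{\|x-z\|,\|x'-z\|\}$, and this maximum exceeds $b$. These pairs contribute at most $2\Omega''$. ∎

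**Proof of Theorem 2, part 2.** Fix $z$, put $r=520b$ and $\kappa=15/14$, and define two members of $\mathcal F$:

$$f_1(w)=\sqrt{r^2+\|w-z\|^2},\qquad f_2(w)=\operatorname{dist}\big(\|w-z\|,\{\kappa^j:j\in\mathbb Z\}\big).$$

Write $t=\|x-x'\|$ and $s=\max\{\|x-z\|,\|x'-z\|\}$, so that $s\ge t/2$. Let $A_z$ be the event $s\le t$. We claim that on $A_z$,

$$D(f_1^K;x,x')+D(f_2^K;x,x')\ge\omega_b(t)/25000.\tag{4}$$

If $t\le r$, Lemma 1 with $\lambda=1/2$ gives $D(f_1^K;x,x')\ge t^2/(48r)$, which implies (4).

Suppose $t>r$. By the parallelogram law, the midpoint of $x$ and $x'$ has squared distance at most $s^2-t^2/4\le3s^2/4$ from $z$. Choose $j$ with $\kappa^{j+1}\le s<\kappa^{j+2}$. Since $\kappa^2<2/\sqrt3$, we have $\kappa^j>\sqrt3s/2$. So the segment contains points at distances $\kappa^j$ and $\kappa^{j+1}$ from $z$, where $f_2=0$. Between them lies a point where $f_2=\kappa^j/28$.

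The linear interpolant of $f_2$ between $x$ and $x'$ is at most $D(f_2;x,x')$ at the first two points, and hence also at the third. It follows that

$$2D(f_2;x,x')\ge\kappa^j/28\ge\sqrt3\,t/112,$$

so $D(f_2;x,x')\ge t/130$. By (F2), $D(f_2^K;x,x')\ge t/130-2b\ge t/260$. This proves (4).

Taking expectations gives $2\Delta(P,K)\ge\mathbb E[\omega_b(t)\mathbf 1_{A_z}]/25000$ for every $z$. Now draw $z$ from $P$ independently. The event $A_z$ says that $xx'$ is a longest side of the triangle $xx'z$. By exchangeability and the monotonicity of $\omega_b$,

$$3\,\mathbb E[\omega_b(t)\mathbf 1_{A_z}]\ge\mathbb E\,\omega_b(\text{longest side})\ge\Omega_b(P).$$

The result follows with $c=1/150000$. ∎

**Proof of Proposition 1.** Let $r=\max\{24b(K),B_x\}$ and $f(w)=\sqrt{r^2+\|w\|^2}$. Lemma 1 gives $\mathbb EJ_\lambda(f^K;x,x')\ge\lambda(1-\lambda)\sigma^2/(6r)$.

Let $(Z_i,Z_i')\in\mathbb R^d\times\mathbb R$ be independent standard normal vectors, and put

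$$f_k(w)=\frac1k\sum_{i=1}^k\max\{0,Z_i^Tw+rZ_i'\}.$$

This is a network with output weights $k^{-1/2}(1,\dots,1)$ and hidden rows $k^{-1/2}Z_i^T$. By the law of large numbers, almost surely the spectral norm $s_k$ of the hidden matrix tends to one, and $f_k\to f/\sqrt{2\pi}$ at all rational points. Fix such an outcome.

The functions $f_k/s_k$ belong to $\mathcal N\subset\mathcal F$. They therefore converge everywhere and are dominated by a constant plus $\|w\|$. Dominated convergence and $6\sqrt{2\pi}<16$ finish the proof. ∎

### D Proof of Theorem 3

**Part 1.** Centering a Gaussian kernel leaves its defect unchanged. It does not increase the radius, by symmetry and convexity of the norm. So let $u\sim K=N(0,\Sigma)$ and $b=b(K)$. Jensen's inequality gives

$$b\ge\big\|(\mathbb E|u_i|)_{i\le d}\big\|=\sqrt{(2/\pi)\operatorname{tr}\Sigma}.$$

Hence the set $I=\{i:\Sigma_{ii}\le\pi b^2/d\}$ has at least $d/2$ elements. Take $f(w)=\max_{i\in I}w_i$. The Gaussian maximal inequality, which needs no independence, yields

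$$\|f^K-f\|_\infty\le\mathbb E\max_{i\in I}|u_i|\le\sqrt{2\pi b^2\log(2d)/d}\le\tfrac18.$$

For distinct $i,j\in I$, we have $J_{1/2}(f;e_i,e_j)=1/2$, so $D(f^K;e_i,e_j)\ge1/4$. Such pairs have probability at least $\frac12(\frac12-\frac1d)\ge\frac18$.

**Part 2.** Let $k=\lceil\sqrt d\,\rceil$, and let $\Pi$ project onto $k$ leading eigenvectors of $\mathbb E\xi\xi^T$. This matrix has trace at most one. Thus $\zeta=\xi-\Pi\xi$ satisfies $\|\zeta\|\le1$ and $\mathbb E\zeta\zeta^T\preceq I/k$. Take

$$K=N(0,\;h^2I+d^{1/4}\Pi),\qquad h^2=4/\log d.$$

Then $b(K)^2\le4d/\log d+2d^{3/4}\le9d/\log d$. Let $g=f^K$. By (F5),

$$\|\nabla g(\xi)-\nabla g(\zeta)\|\le d^{-1/8}.\tag{5}$$

Let $\tilde f$ be the convolution of $f$ with $N(0,d^{1/4}\Pi)$, and put $F(Z)=\nabla\tilde f(hZ)$ for $Z\sim N(0,I)$. A Gaussian change of measure gives $\nabla g(\zeta)-\nabla g(0)=(AF)(\zeta)$, where $A$ acts on each coordinate by

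$$(AF)(\zeta)=\mathbb E_Z\Big[F(Z)\big(e^{\zeta^TZ/h-\|\zeta\|^2/(2h^2)}-1\big)\Big].$$

View $A$ as an operator between the $L^2$ spaces of the laws of $Z$ and $\zeta$. Then $AA^*$ has integral kernel

$$e^{\zeta^T\zeta'/h^2}-1=\sum_{p\ge1}\frac{(\zeta^T\zeta')^p}{p!\,h^{2p}}.$$

For any scalar random variable $U$, the bound on $\mathbb E\zeta\zeta^T$ implies $\|\mathbb E[U\zeta]\|^2\le\mathbb EU^2/k$. Apply this to the coordinates of $\psi(\zeta)\zeta^{\otimes(p-1)}$, where $\mathbb E\psi(\zeta)^2=1$. For an independent copy $\zeta'$, we obtain

$$\mathbb E\big[\psi(\zeta)\psi(\zeta')(\zeta^T\zeta')^p\big]=\big\|\mathbb E[\psi(\zeta)\zeta^{\otimes p}]\big\|^2\le1/k.$$

Therefore $\|A\|^2\le e^{1/h^2}/k\le d^{-1/4}$. Since $\|F\|\le1$, summing over coordinates gives $\mathbb E\|\nabla g(\zeta)-\nabla g(0)\|^2\le d^{-1/4}$. Together with (5), this shows $\mathbb E\|\nabla g(\xi)-\nabla g(0)\|\le2d^{-1/8}$. Apply (F3) with $a=\nabla g(0)$ and $\|v\|\le2$. ∎

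### E Proofs of Theorem 4 and Corollary 1

**Step 1: the covariance.** Let $\nu_+-\nu_-$ be the Jordan decomposition of $K-\delta_0$, where $\delta_0$ is the point mass at zero. The two parts have equal mass and finite first moments, and $b(K)=\sup_{f\in\mathcal F}\int f\,d(\nu_+-\nu_-)$. By Kantorovich–Rubinstein duality, there is a nonnegative measure $\pi$ with marginals $\nu_+$ and $\nu_-$ such that $\int\|u-u'\|\,d\pi=b(K)$. Define

$$\Sigma=b(K)\int_{u\ne u'}\frac{(u-u')(u-u')^T}{\|u-u'\|}\,d\pi,\qquad\Gamma=N(0,\Sigma).$$

Then $\operatorname{tr}\Sigma=b(K)^2$, so $b(\Gamma)\le b(K)$. For a unit vector $\theta$, let $K_\theta$ be the image of $K$ under $u\mapsto\theta^Tu$. By Cauchy–Schwarz,

$$b(K_\theta)\le\int|\theta^T(u-u')|\,d\pi\le\sqrt{\theta^T\Sigma\theta}.\tag{6}$$

**Step 2: what the defect of $K$ implies about $v$.** Fix $v$ and $\tau>\Delta_v(K)$, and put $s_j=2^j\tau$. Let $\Pi_0$ be the spectral projection of $\Sigma^{1/2}$ for $[0,s_0]$. For $j\ge1$, let $\Pi_j$ be the one for $(s_{j-1},s_j]$. Put

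$$a_j=\|\Pi_jv\|,\qquad r_j=\max\{24s_j,a_j\},\qquad p_j=a_j^2/s_j.$$

For the finitely many $j$ with $a_j>0$, let $\theta_j=\Pi_jv/a_j$ and $f_j(w)=\sqrt{r_j^2+(\theta_j^Tw)^2}$. We have $\theta_j^Tv=a_j$, and $b(K_{\theta_j})\le s_j$ by (6). Lemma 1 in dimension one gives

$$J_{1/2}(f_j^K;0,v)\ge\frac{a_j^2}{48r_j}.$$

The $\theta_j$ are orthonormal, so $\sum_jc_jf_j\in\mathcal F$ whenever $\sum_jc_j^2\le1$. Optimizing over $(c_j)$ yields

$$\sum_j\Big(\frac{a_j^2}{48r_j}\Big)^2\le\tau^2.$$

If $r_j=a_j$, the $j$th term alone shows that $a_j\le48\tau$. Thus $a_j\le r_j\le48s_j$ in every case, and

$$a_0\le48\tau,\qquad\|p\|:=\Big(\sum_jp_j^2\Big)^{1/2}\le48^2\tau.\tag{7}$$

**Step 3: the defect of $\Gamma$.** Let $g=f^\Gamma$, let $H$ be its Hessian at any point, and put $\eta_j=\|H\Sigma^{1/2}\Pi_j\|_F$. By (F5), $\sum_j\eta_j^2\le1$. For $j\ge1$, we have $\|H\Pi_jv\|\le2\eta_ja_j/s_j$. With $\bar v=v-\Pi_0v$, the symmetry of $H$ gives

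$$|\bar v^TH\bar v|\le2\sum_{1\le i\le j}a_i\|H\Pi_jv\|\le4\sum_{k\ge0}2^{-k/2}\sum_{j>k}\eta_j\sqrt{p_{j-k}\,p_j}\le14\|p\|.$$

Here we used $a_ia_j/s_j=2^{-(j-i)/2}\sqrt{p_ip_j}$. Each inner sum is at most $\|p\|$ by two applications of Cauchy–Schwarz.

Since $g$ is 1-Lipschitz, $D(g;0,v)\le D(g;0,\bar v)+2a_0$. By (F4) and (7), this is at most $\frac{14}8\|p\|+2a_0\le4128\tau$. Letting $\tau\downarrow\Delta_v(K)$ proves Theorem 4 with $C=4128$. ∎

**Proof of Corollary 1.** Choose $i$ with $\Sigma_{ii}\le b^2/d$. By (6), $b(K_{e_i})\le b/\sqrt d$. Apply Lemma 1 in the $i$th coordinate with $r=\max\{24b/\sqrt d,1\}$. It gives $\Delta_v(K)\ge1/(48r)$ whenever $e_i^Tv=1$.

For $N(0,b^2I/d)$, facts (F1), (F4) and (F5) give $\Delta_v\le\min\{\|v\|/2,\ \|v\|^2\sqrt d/(8b)\}$. ∎

### F Proof of Theorem 5

The case $\sigma=0$ is trivial. Otherwise $\Delta=\Delta(P,K)$ lies in $(0,\sigma)$, by Theorem 2 and (F1). Put

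$$\eta=(\Delta/\sigma)^{1/3},\qquad\lambda=\eta^2,\qquad M=\lfloor\eta^{-2}\rfloor.$$

Let $K'$ be the law of $\lambda u$ for $u\sim K_M$, and let $g=(f^K)^{K'}$. Since $f^K\in\mathcal F$, Theorem 1 gives

$$\|g-f^K\|_\infty\le\lambda\sigma\sqrt{2M/3}\le\sigma\eta.\tag{8}$$

Convolutions commute, so $g=(f^{K'})^K\in\mathcal F^K$ and $\mathbb E\,D(g;x,x')\le\Delta$. Hence there is a point $x_0$ with $\mathbb E|J_\lambda(g;x_0,x)|\le\Delta$.

The function $\tilde f(w)=\lambda^{-1}f^K((1-\lambda)x_0+\lambda w)$ belongs to $\mathcal F$, and $\tilde f^{K_M}(w)=\lambda^{-1}g((1-\lambda)x_0+\lambda w)$. The definition of $J_\lambda$ can therefore be rearranged as

$$g(w)=\tilde f^{K_M}(w)-\frac{1-\lambda}\lambda g(x_0)+\frac{J_\lambda(g;x_0,w)}\lambda.$$

By Theorem 1, the first term has $L^1(P)$ distance at most $\sqrt2\sigma\eta$ from $\mathcal A$. The second term is constant. The third has $L^1(P)$ norm at most $\Delta/\lambda=\sigma\eta$. With (8), the distance from $f^K$ to $\mathcal A$ is at most $(2+\sqrt2)\sigma\eta\le4\sigma^{2/3}\Delta^{1/3}$.

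The risk bound follows from $|R_\phi(f^K)-R_\phi(\ell)|\le L_\phi\,\mathbb E|f^K(x)-\ell(x)|$. ∎

### G Proofs of (3) and Theorem 6

**Proof of (3).** At each point, the gradient of $\hat f^K-f^K$ has mean square at most $1/N$ over the draws. Apply (F3) with $a=0$ to this difference, and then use (F2) and $\mathbb E\|x-x'\|\le\sqrt2\sigma$. ∎

**Proof of Theorem 6, part 1.** Write $f^K(x)=\sum_{k=1}^Np_kf(x+z_k)$, with positive weights summing to one. Put $\beta=\frac1{16}\log n$ and $\psi(t)=\min\{t^2,1\}$, and define

$$\Psi(w)=\sum_{i=1}^n\psi(w_i),\qquad\Phi(w)=-\frac1\beta\log\sum_kp_ke^{-\beta\Psi(w-z_k)},\qquad f=\sqrt{1+\Phi}.$$

*The function $f$ belongs to $\mathcal F$.* The Gibbs variational formula states that

$$\Phi(w)=\min_q\Big\{\sum_kq_k\Psi(w-z_k)+\frac1\beta\mathrm{KL}(q\,\|\,p)\Big\},\tag{9}$$

where $q$ ranges over probability vectors. The minimizer is $q_k^w\propto p_ke^{-\beta\Psi(w-z_k)}$.

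Fix $q$. Consider the vector with entries $\sqrt{q_k}\min\{|w_i-z_{k,i}|,1\}$ and one further entry $\sqrt{1+\mathrm{KL}(q\|p)/\beta}$. It is a 1-Lipschitz function of $w$, and its squared norm is one plus the expression in braces. Hence $f$ is a minimum of 1-Lipschitz functions.

*Local expansion.* Fix a point $z$. Let $Y=z-z_k$ with $k$ drawn from $q^z$, and put $t_i=\min\{|Y_i|,1\}$. By (9), $\sum_i\mathbb Et_i^2\le\Phi(z)$, so

$$\frac1n\sum_i\mathbb Et_i\le\sqrt{\Phi(z)/n}.\tag{10}$$

Let $w$ be supported on a set $I$ of at most two coordinates, and put $U=\Psi(Y+w)-\Psi(Y)-\Psi(w)$. By the definition of $q^z$,

$$\Phi(z+w)=\Phi(z)+\Psi(w)-\frac1\beta\log\mathbb Ee^{-\beta U}.$$

The function $\psi$ is 2-Lipschitz with values in $[0,1]$, and $\psi(Y_i)\le t_i$. Hence $|U|\le4$ and $|U|\le3\sum_{i\in I}t_i$. Jensen's inequality and $\log s\le s-1$ give

$$-\beta\,\mathbb E|U|\le\log\mathbb Ee^{-\beta U}\le\beta e^{4\beta}\,\mathbb E|U|.$$

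Since $e^{4\beta}=n^{1/4}$, taking square roots yields

$$\Big|f(z+w)-\sqrt{1+\Phi(z)+\Psi(w)}\Big|\le\sum_{i\in I}\epsilon_i,\qquad\epsilon_i=\frac{3n^{1/4}\,\mathbb Et_i}{\sqrt{1+\Phi(z)}}.$$

By (10), the average of the $\epsilon_i$ is at most $3n^{-1/4}$.

*Averaging.* For $i\ne j$, we have $\Psi(e_i)=1$ and $\Psi((e_i+e_j)/2)=1/2$. Therefore

$$J_{1/2}(f;z+e_i,z+e_j)\ge\sqrt{2+\Phi(z)}-\sqrt{\tfrac32+\Phi(z)}-\tfrac32(\epsilon_i+\epsilon_j)\ge\frac1{4\sqrt{2+\Phi(z)}}-\tfrac32(\epsilon_i+\epsilon_j).$$

For $i=j$ the left side is zero, and $i\ne j$ has probability at least $1/2$. Thus

$$\mathbb E\,J_{1/2}(f;z+x,z+x')\ge\frac1{8\sqrt{2+\Phi(z)}}-9n^{-1/4}.$$

Average this over $z=z_k$ with weights $p_k$. The left side becomes $\mathbb EJ_{1/2}(f^K;x,x')$, which is at most $\Delta(P,K)$. Also $\Phi(z_k)\le\beta^{-1}\log(1/p_k)$, so $\sum_kp_k\Phi(z_k)\le\beta^{-1}\log N$. The convexity of $s\mapsto(2+s)^{-1/2}$ gives the stated inequality.

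If $\Delta(P,K)\le\varepsilon$ and $\varepsilon\ge n^{-1/4}$, this inequality implies $2+16\log N/\log n\ge(80\varepsilon)^{-2}$. For $\varepsilon\le1/160$ the right side is at least 4. Hence $\log N/\log n\ge(80\varepsilon)^{-2}/32$. ∎

**Proof of Theorem 6, part 2.** Take $M=\lfloor8/\varepsilon^2\rfloor$. Since $\sigma\le1$, Theorem 1 gives $\Delta(P,K_M)\le\varepsilon/2$ and $b(K_M)\le4/(\sqrt3\,\varepsilon)$.

In Definition 2, round each interpolation weight down to a multiple of $1/Q$, where $Q=\lceil8M/\varepsilon\rceil$. The sum moves by at most $2M/Q\le\varepsilon/4$. So the radius stays below $3/\varepsilon$, and by (F2) the defect increases by at most $\varepsilon/2$. The rounded kernel has at most $(n^2Q)^M$ atoms. Since $Q\le65\varepsilon^{-3}\le65n^{3/4}$, this number is at most $n^{C/\varepsilon^2}$. ∎
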